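# Metric Facility Location: Beating 1.463 Takes Polynomially Many Broadcast Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove an unconditional lower bound for approximating metric facility location in the complete bipartite network of facilities and clients. Let $\alpha^*\approx 1.46306$ be the Guha–Khuller constant, and suppose that each node broadcasts one $B$-bit message per round. For every $\varepsilon>0$ there is a $\kappa>0$ such that, with $n$ facilities, $n$ clients and non-uniform opening costs, an $(\alpha^*-\varepsilon)$-approximation needs $\Omega(n^{\kappa}/B)$ rounds. This holds with randomization and unlimited local computation, and although every connection cost is known to both of its endpoints. It follows from a lower bound of $n^{1+\kappa}$ bits on the total communication.

Conversely, for polynomially bounded positive integer costs, polylogarithmically many broadcast rounds give expected ratio $\gamma+\varepsilon$, where $\gamma$ is the integrality gap of the standard linear program. A recent rounding result of Hajiaghayi, Mahdian and Mirrokni gives $\gamma=\alpha^*$, and with it the two bounds meet.

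**Keywords:** facility location, distributed approximation, lower bounds, broadcast congested clique, communication complexity

## 1. INTRODUCTION

Distributed approximation asks how good a solution a network can find with a given amount of communication. Local computation is free in this setting, so NP-hardness says nothing about the answer. A limit on the approximation ratio has to come from the information that the nodes are unable to exchange.

In the *facility location* problem, opening facility $i$ costs $f_i$, and serving client $j$ from an open facility $i$ costs $c_{ij}$. All clients must be served at minimum total cost. Moscibroda and Wattenhofer [19] introduced the distributed version, in which $m$ facilities and $n$ clients form a complete bipartite network with short messages. They closed with two questions. How fast can the *metric* case be approximated? And can lower bounds be proved in networks of such small diameter?

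The first question has led to a series of algorithms with constant ratios. To our knowledge, none of them has been accompanied by a super-constant round lower bound for any constant ratio. In particular, it was open whether a few rounds and unlimited local computation suffice for a $(1+\varepsilon)$-approximation.

We address both questions for *broadcast* algorithms, in which a node sends the same message to all its neighbors. The main algorithm of [19] is of this kind once both endpoints know each connection cost. Let $\alpha^*$ be the solution of $\alpha=1+2e^{-\alpha}$, which is the hardness bound for polynomial time [13]. We prove the following for every fixed $\varepsilon>0$.

* **Below $\alpha^*$, polynomially many rounds are needed.** On metric instances with $m=n$ and non-uniform opening costs, ratio $\alpha^*-\varepsilon$ requires $n^{1+\Omega(1)}$ bits in total. Hence it requires $n^{\Omega(1)}$ broadcast rounds with messages of polylogarithmic size (Theorem 5.7). This is our main result.
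* **Above the integrality gap $\gamma$, polylogarithmically many rounds suffice.** For polynomially bounded positive integer costs, $O(\log^3(m+n))$ broadcast rounds give expected ratio $\gamma+\varepsilon$ (Theorem 6.2). With $\gamma=\alpha^*$ from [14], the round complexity jumps exactly at $\alpha^*$.
* **Below $20/17$, publishing the input is almost optimal.** On instances with $n\le m\le n^{O(1)}$, ratio $20/17-\varepsilon$ requires $mn^{1-\varepsilon}$ bits (Theorem 7.1).

The main result has to overcome two obstacles. First, a single broadcast round already carries $m+n$ bits, so a useful communication bound must be superlinear. The usual source of the constant $\alpha^*$ is maximum coverage with unit costs. That problem has near-linear sketches which preserve the optimum up to $1+\varepsilon$ [4, 18], so it cannot give the bound we need. Second, every input number is known to two nodes. If a reduction divides the nodes among several players, then no player can keep secret the cost of an edge that leaves its own part.

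We deal with both obstacles by using many levels of facilities with very different opening costs. Each level serves a small fraction of the clients. In a cheap instance, the facilities of each level fit into the space left by the earlier levels. In an expensive instance, they overlap as if at random. We pass from one case to the other one level at a time, and we divide the nodes among the players *differently for each level*. Each step hides only a small change of the optimum, but the steps together hide the whole factor $\alpha^*$.

Section 2 reviews earlier work and Section 3 fixes the model. The hard instances are constructed in Section 4 and analyzed in Section 5. Section 6 gives the algorithm. Sections 7 and 8 treat smaller ratios and data streams, and Section 9 concludes.

## 2. RELATED WORK

In the centralized setting, Guha and Khuller [13] derived the bound $\alpha^*$ from Feige's hardness of set cover [11]. We reuse their metric, which has connection costs 1 and 3. Li [16] achieved ratio 1.488. Hajiaghayi, Mahdian and Mirrokni [14] recently reached $\alpha^*+\varepsilon$, building on the LP rounding for $k$-median in [21].

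For the distributed metric problem in the bipartite network, Pandit and Pemmaraju [22] gave a 7-approximation in logarithmic time. Briest et al. [6] reached $1.861+\varepsilon$ in polynomially many rounds. Hegeman and Pemmaraju [15] obtained a large constant ratio in $O((\log\log(m+n))^3)$ expected rounds, using different messages on different edges. Fast algorithms for clique networks appear in [5, 12].

Drucker, Kuhn and Oshman [7] proved lower bounds for subgraph detection in the broadcast clique. They also showed that, when different edges may carry different messages, even modest round lower bounds for explicit problems would imply new circuit lower bounds. We do not overcome this barrier. For such algorithms we obtain a bound on rounds and messages together.

The closest communication bounds concern covering problems. McGregor and Vu [18] showed that beating $1-1/e$ for maximum coverage needs $\Omega(m)$ bits, and Assadi [1] proved $\tilde\Omega(m/\varepsilon^2)$ for ratio $1-\varepsilon$. For constant $\varepsilon$, these amounts fit into a constant number of broadcast rounds. Superlinear bounds are known for set cover [1, 2]. They depend on covering a vanishing fraction of the elements, which has a negligible effect on the cost in the metric of [13]. A threshold at an LP integrality gap also occurs for constraint satisfaction in data streams [10], there between small and polynomial space.

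Several of our tools are borrowed. Lemma 4.1 is a standard ingredient of set cover lower bounds [11, 20]. Multi-party reductions for distributed approximation appear in [8]. We combine a one-sided rectangle bound, in the manner of Razborov [23], with an information direct sum [3]. Lemma 5.4 is related to the use of truncated inclusion–exclusion under limited independence [9]. The LP solver in Section 6 follows Luby and Nisan [17] and Young [24], and we claim no new technique for it. The new ingredients are the gadget with shuffled codewords, its composition across cost levels, and the change of players from level to level.

## 3. MODEL

Let $F$ and $C$ be the sets of facilities and clients, and put $m=|F|$, $n=|C|$ and $N=m+n$. All costs are positive integers of value at most $Q=N^{O(1)}$. The instance is *metric* if the $c_{ij}$ are distances in a metric on $F\cup C$. Facility $i$ knows $f_i$, and both $i$ and $j$ know $c_{ij}$. All nodes know $m$, $n$ and $Q$. At the end, each facility decides whether it opens and each client picks an open facility. Local computation is unrestricted.

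In a *broadcast algorithm*, every node sends one $B$-bit message to all its neighbors in each round. Our algorithm uses $B=O(\log N)$.

Our lower bounds hold for the larger class of *blackboard algorithms*. Here the nodes write on a board that all of them can read, and the contents of the board determine who writes next. Public and private randomness are allowed, and all opening costs may be known to everybody. We count only the worst-case total number of bits written. A broadcast algorithm with $k$ rounds is a blackboard algorithm with $kBN$ bits.

The standard relaxation is

$$
\begin{array}{lll}
\min & \sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij} &\\
& \sum_i x_{ij}\ge 1 & \forall j\in C,\\
& y_i\ge x_{ij}\ge 0 & \forall i\in F,\ j\in C.
\end{array}
$$

We write $LP$ for its value. Nonnegative prices $\alpha_j$ are *feasible* if $\sum_j(\alpha_j-c_{ij})^+\le f_i$ for every $i$. By weak duality, feasible prices satisfy $\sum_j\alpha_j\le LP$.

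Let $\gamma$ be the supremum of $OPT/LP$ over metric instances. Then $\alpha^*\le\gamma\le1.488$ by [13, 16]. We use the preprint [14] in the form $\gamma=\alpha^*$, and only to conclude that our bounds meet. None of our proofs depends on it.

## 4. CONSTRUCTION

We first describe a gadget, and then combine several gadgets into one set system. Throughout, $\mu$ denotes the uniform probability measure on the ground set in question.

**The gadget.** Fix an integer $t\ge4$, a rational $\delta\in(0,1)$ and an error $\eta\in(0,1/2)$. Put $g=\lceil 2t/\eta\rceil$, and choose an integer $s$ with $(1-\delta)^s\le\eta/2$. These five numbers are constants. The gadget has two further parameters, a word length $r$ and a number of words $w$. Asymptotic statements about it refer to $r\to\infty$.

The alphabet $\Sigma$ is a finite field with $r^{t+2}\le|\Sigma|\le2r^{t+2}$. A *codeword* is the vector $(\sigma_1,\dots,\sigma_g)$ of values of a polynomial of degree less than $t$ at $g$ fixed distinct points. Any $t$ coordinates of a random codeword are independent and uniform, and they determine the other coordinates.

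**Lemma 4.1.** *There are a set $W$ of size $O(\log r)$ and subsets $B_\sigma\subseteq W$, $\sigma\in\Sigma$, each of size $\delta|W|$, with the following property. For any $k\le s+1$ distinct symbols, the fraction of $W$ outside all their subsets is within $(1-\delta)\eta/2$ of $(1-\delta)^k$.*

*Proof.* Let $W$ consist of $D$ rows of a constant length $b$ for which $\delta b$ is an integer. Every $B_\sigma$ takes $\delta b$ random elements of every row, independently. The fraction in question is an average of $D$ independent variables in $[0,1]$ with mean $(1-\delta)^k$. By Hoeffding's inequality and a union bound over the $r^{O(1)}$ choices of symbols, $D=O(\log r)$ suffices. ∎

The ground set of the gadget is $[g]\times[r]\times W$. We call $\{p\}\times[r]\times W$ *part* $p$, and $\{p\}\times\{u\}\times W$ the *cell* $(p,u)$. There are two kinds of subsets.

* A part $p$ and a word $x\in\Sigma^r$ define the *word set*
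$$A(p,x)=\{(p,u,z): u\in[r],\ z\in B_{x_u}\}.$$
Its measure is $\delta/g$.
* Positions $u_1,\dots,u_g\in[r]$ and a codeword $(\sigma_1,\dots,\sigma_g)$ define the *tile*
$$\{(p,u_p,z): p\in[g],\ z\notin B_{\sigma_p}\}.$$
Its measure is $(1-\delta)/r$. There are $T=r^g|\Sigma|^t=r^{O(1)}$ tiles.

The input of the gadget is held by $g$ players. Player $p$ has $w$ words $x^{p,1},\dots,x^{p,w}$, which give $w$ word sets in part $p$. The tiles do not depend on the input. We use two input distributions.

* In a *random* input, all symbols are independent and uniform.
* In a *planted* input, we choose $a\in[w]$ uniformly and repeat the following step $r'=\lceil(1-\eta)r\rceil$ times. Draw a uniform codeword $(\sigma_1,\dots,\sigma_g)$. For each $p$ independently, write $\sigma_p$ into a uniformly chosen empty position of $x^{p,a}$. After these steps, all remaining symbols of all words are drawn independently and uniformly.

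**The set system.** Let $\delta\le1/2$ be the reciprocal of an integer, and put
$$t=6,\qquad L=\delta^{-2},\qquad \eta=\delta/L.$$
Take $L$ gadgets with these constants and with independent inputs. Gadget $\ell$ has ground set $\Omega_\ell$, word length $r_\ell$, $w_\ell$ words per player, and $T_\ell$ tiles. For a large integer $R$, set
$$M_\ell=T_1\cdots T_{\ell-1},\qquad r_\ell=(RM_\ell)^2,$$
where $M_1=1$. The ground set of the system is $\Omega=\Omega_1\times\dots\times\Omega_L$. Its sets of *level* $\ell$ are all products
$$K_1\times\dots\times K_{\ell-1}\times A\times\Omega_{\ell+1}\times\dots\times\Omega_L,\tag{1}$$
where each $K_k$ is a tile of gadget $k$ and $A$ is a word set of gadget $\ell$. There are $M_\ell\,g\,w_\ell$ of them. They all have the same measure, and they depend on the input of gadget $\ell$ only.

**The instance.** Since $L$ is constant, $|\Omega|\le R^{c_0}$ for a constant $c_0=c_0(\delta)$, whatever the $w_\ell$ are. Given a large $n$, put
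$$R=\lfloor n^{1/(2c_0)}\rfloor,\qquad w_\ell=\left\lfloor\frac{n}{LgM_\ell}\right\rfloor .$$
Then $M_\ell\le|\Omega|\le\sqrt n$, and therefore
$$w_\ell\sqrt{r_\ell}\ \ge\ \frac{nR}{2Lg},\qquad \log w_\ell=o(r_\ell).\tag{2}$$

Place $\lfloor n/|\Omega|\rfloor$ clients at every point of $\Omega$. The remaining clients, fewer than $\sqrt n$, belong to no set. Every set $S_i$ of the form (1) becomes a facility with opening cost
$$f_i=\lceil\lambda n\,\mu(S_i)\rceil,\qquad\text{where }\lambda=\alpha^*-1 .$$
There are at most $n$ such facilities. We add facilities with empty sets and opening cost 1 until $m=n$.

Finally, $c_{ij}=1$ if client $j$ lies in $S_i$, and $c_{ij}=3$ otherwise. Together with distance 2 between any two nodes on the same side, this is a metric. The opening costs do not depend on the inputs of the gadgets.

## 5. ANALYSIS

We first show that planted and random inputs lead to optima that differ by almost a factor $\alpha^*$. We then show that the nodes cannot tell the two apart.

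**Lemma 5.1.** *For every planted input of a gadget, there is a pairwise disjoint family consisting of word sets of total measure $\delta$ and tiles of total measure at least $(1-\eta)(1-\delta)$.*

*Proof.* Take the $g$ word sets $A(p,x^{p,a})$. For each planted codeword, take the tile given by this codeword and the positions where it was written. Different tiles use different cells. In each of its cells, a tile is the complement of the word set. ∎

For a random input, in contrast, no tile fits the uncovered space noticeably better than the whole ground set does.

**Lemma 5.2.** *If $\log w=o(r)$, then a random input has the following property with probability $1-o(1)$. Choose any word sets, $s_p$ of them in part $p$, and put*
$$v=\frac1g\sum_{p}(1-\delta)^{s_p}.$$
*Then there is a set $V$, disjoint from the chosen word sets, such that*
$$\mu(V)\ge v-\eta\qquad\text{and}\qquad\mu(V\cap K)\le(v+\eta)\,\mu(K)\ \text{ for every tile }K.$$

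*Proof.* First fix the indices of at most $s$ words in every part. An *accident* is one of the following events about entries of these words:

* two entries in the same cell are equal;
* $t+1$ entries from $t+1$ different parts agree with the corresponding coordinates of some codeword.

There are $O(r^{t+1})$ possible accidents, each of probability $1/|\Sigma|$. Their probabilities therefore sum to at most $1/2$ for large $r$. Accidents that involve pairwise disjoint sets of cells are independent, so the probability that some $k$ such accidents all occur is at most $2^{-k}$.

The indices can be fixed in at most $(w+1)^{sg}=2^{o(r)}$ ways. Hence, with probability $1-o(1)$, every choice has fewer than $\eta r/2$ accidents on pairwise disjoint sets of cells. Assume that this holds.

Now consider an arbitrary choice of word sets. Call part $p$ *light* if $s_p\le s$. Among the chosen words of the light parts, take a maximal family of accidents on pairwise disjoint sets of cells, and delete these cells. Since $g\ge t+1$, at most a fraction $\eta/2$ of all $gr$ cells is deleted. By maximality, no accident lies entirely in the remaining cells. Let $V$ consist of the uncovered points in the remaining cells of the light parts.

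In a remaining cell of a light part $p$, the $s_p$ chosen symbols are distinct. By Lemma 4.1, $V$ contains at least a fraction $(1-\delta)^{s_p}-\eta/2$ of this cell. For a part that is not light, this expression is at most 0. Allowing for the deleted cells gives $\mu(V)\ge v-\eta$.

Let $K$ be the tile with positions $u_p$ and codeword $(\sigma_p)$. There are at most $t$ light parts $p$ for which the cell $(p,u_p)$ remains and $\sigma_p$ is one of its chosen symbols, since $t+1$ of them would form an accident. In every other part, either $V$ misses the cell $(p,u_p)$, or Lemma 4.1 applies to $s_p+1$ distinct symbols. In both cases, $V$ contains at most a fraction $(1-\delta)^{s_p}+\eta/2$ of the points of $K$ in this part. Averaging over the parts,
$$\frac{\mu(V\cap K)}{\mu(K)}\le v+\frac\eta2+\frac tg\le v+\eta .\qquad∎$$

The next lemma accumulates this difference over the $L$ levels.

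**Lemma 5.3.** *The set system of Section 4 has the following properties.*

*(a) If all inputs are planted, then some pairwise disjoint sets cover measure at least $1-2\delta$.*

*(b) If all inputs are random, then with probability $1-o(1)$, every family of sets leaves measure at least $e^{-\beta}-3\delta$ uncovered, where $\beta$ is the sum of the measures of its sets.*

*Proof.* (a) Take all products (1) whose tiles and word set come from the families of Lemma 5.1. Two such products are disjoint in the first coordinate where their factors differ. Their total measure is at least
$$(1-\eta)^L\sum_{\ell=1}^L\delta(1-\delta)^{\ell-1}\ \ge\ 1-L\eta-(1-\delta)^L\ \ge\ 1-2\delta .$$

(b) By (2), we may assume that all gadgets have the property of Lemma 5.2. Define $\nu$ by $e^{-\nu\delta}=1-\delta$. Let $\mathcal F_\ell$ be the system built from gadgets $\ell,\dots,L$ alone, and let $\mathcal F_{L+1}$ be the empty system on a single point. We prove by downward induction on $\ell$:

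> Every family from $\mathcal F_\ell$ of total measure $\beta$ leaves measure at least $e^{-\nu\beta}-2\eta(L+1-\ell)$ uncovered.

Repetitions may be allowed in this claim, because removing them only decreases $\beta$. The case $\ell=L+1$ is trivial.

A family from $\mathcal F_\ell$ has members of two kinds. Some are given by word sets of gadget $\ell$, and we let $\beta_1$ be their total measure. The others have the form $K\times S$ with a tile $K$ and $S\in\mathcal F_{\ell+1}$, and we let $\beta_2$ be their total measure. Apply Lemma 5.2 to the word sets, obtaining $v$ and $V\subseteq\Omega_\ell$. Since $\beta_1=\delta\sum_ps_p/g$, convexity gives $v\ge e^{-\nu\beta_1}$.

For $\omega\in V$, let $\beta(\omega)$ be the sum of $\mu(S)$ over the members $K\times S$ with $\omega\in K$. Only these members meet $\{\omega\}\times\Omega_{\ell+1}\times\dots\times\Omega_L$. By induction, they leave a fraction at least $e^{-\nu\beta(\omega)}-2\eta(L-\ell)$ of it uncovered. Moreover,
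$$\int_V\beta(\omega)\,d\mu=\sum_{K\times S}\mu(V\cap K)\,\mu(S)\le(v+\eta)\beta_2 .$$
Bounding $e^{-\nu\beta(\omega)}$ from below by the tangent at $\beta_2$, we get
$$
\begin{aligned}
\int_Ve^{-\nu\beta(\omega)}d\mu
&\ge e^{-\nu\beta_2}\big[(1+\nu\beta_2)(v-\eta)-\nu\beta_2(v+\eta)\big]\\
&=v\,e^{-\nu\beta_2}-\eta\,(1+2\nu\beta_2)\,e^{-\nu\beta_2}\\
&\ge e^{-\nu(\beta_1+\beta_2)}-2\eta .
\end{aligned}
$$
This completes the induction.

Finally, $\delta\le1/2$ implies $\nu\le1+\delta$. Thus $e^{-\nu\beta}\ge e^{-\beta}(1-\delta\beta)\ge e^{-\beta}-\delta$. Since $2\eta L=2\delta$, part (b) follows. ∎

We turn to communication. The first step shows that a single random codeword can hardly decrease a product of nearly constant functions. The error is of order $d^t$, which will be small enough to sum over all planted codewords.

**Lemma 5.4.** *Let $\phi_1,\dots,\phi_g:\Sigma\to[0,\infty)$ satisfy $\mathbb E\phi_p=1$ and $\mathbb E|\phi_p-1|\le d$. For a uniform codeword $(\sigma_p)$,*
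$$\mathbb E\prod_p\phi_p(\sigma_p)\ge1-4^gd^{\,t}.$$

*Proof.* Put $\psi_p=\phi_p(\sigma_p)-1$ and $\psi_I=\prod_{p\in I}\psi_p$. Let $M$ be the product of the $t$ largest values among the $|\psi_p|$. We claim that
$$\prod_p(1+\psi_p)\ \ge\ \sum_{|I|<t}\psi_I-2^gM.\tag{3}$$
If the $t$-th largest value is at most 1, then $|\psi_I|\le M$ whenever $|I|\ge t$, and (3) follows by expanding the product. Otherwise, $|\psi_I|\le M$ whenever $|I|<t$. The right side of (3) is then at most 0, while the left side is nonnegative.

Any $t$ coordinates of the codeword are independent and uniform. Hence $\mathbb E\psi_I=0$ for $0<|I|<t$, and
$$\mathbb EM\le\sum_{|I|=t}\mathbb E|\psi_I|\le2^gd^{\,t}.$$
Taking expectations in (3) proves the lemma. ∎

From here on, densities are taken with respect to the uniform distribution. The *divergence* of a density $h$ is $D(h)=\mathbb E[h\ln h]$. We use two standard facts. The divergences of the marginals of $h$ on disjoint sets of coordinates sum to at most $D(h)$. Also, $\mathbb E|h-1|\le\sqrt{2D(h)}$, which is Pinsker's inequality.

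**Lemma 5.5.** *Put $c=r^{1-5/(2t)}$. Let $h_1,\dots,h_g:\Sigma^r\to[0,e^c]$ have uniform means $\mathbb Eh_p\le1$. If $(x^1,\dots,x^g)$ is a planted input with $w=1$, then*
$$\mathbb E\prod_ph_p(x^p)\ \ge\ \prod_p\mathbb Eh_p-O(r^{-1/4}).$$

*Proof.* Reveal the planted codewords and their positions one at a time. After $k$ steps, let $Z_p^k$ be the average of $h_p$ over all words that agree with the $k$ symbols written into $x^p$. Put $\Phi_k=\mathbb E\prod_pZ^k_p$. Then $\Phi_0=\prod_p\mathbb Eh_p$, and $\Phi_{r'}$ is the left side of the claim.

Fix the outcome of the first $k<r'$ steps. If $Z^k_p<e^{-gc}$ for some $p$, then $\prod_pZ_p^k\le e^{-c}$. Such outcomes contribute at most $e^{-c}$ to $\Phi_k$, and a nonnegative amount to $\Phi_{k+1}$.

Otherwise, each $h_p/Z_p^k$ is a density on the $r-k\ge\eta r$ empty positions. It is bounded by $e^{(g+1)c}$, so its divergence is at most $(g+1)c$. Let $\phi_{p,u}$ be its marginal at the empty position $u$, and let $\phi_p$ be the average of these marginals. The two facts above and concavity of the square root give
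$$\mathbb E|\phi_p-1|\ \le\ d:=\sqrt{\frac{2(g+1)c}{\eta r}} .$$

Writing $\sigma_p$ at position $u$ multiplies $Z^k_p$ by $\phi_{p,u}(\sigma_p)$. The $g$ positions are independent of each other and of the codeword. The conditional expectation of $\prod_pZ_p^{k+1}$ is therefore
$$\prod_pZ_p^k\cdot\mathbb E\prod_p\phi_p(\sigma_p).$$
By Lemma 5.4, for large $r$,
$$\Phi_{k+1}\ge(1-4^gd^{\,t})\,\Phi_k-e^{-c}.$$
Since $\Phi_0\le1$, it follows that $\Phi_{r'}\ge\Phi_0-r\,4^gd^{\,t}-re^{-c}$. Now $d^{\,t}=O(r^{-5/4})$ and $c\ge r^{3/8}$, which proves the lemma. ∎

The players do not know which of their $w$ words carries the planted symbols. This multiplies the required communication by $w$.

**Lemma 5.6.** *Suppose that the $g$ players write at most $w\,r^{1-3/t}$ bits on a blackboard and then accept or reject. Their acceptance probabilities on random and on planted inputs differ by $o(1)$, uniformly in $w$ and in the protocol.*

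*Proof.* By fixing all coins, we may assume that the protocol is deterministic. Let $P_0$ be the distribution of the transcript $\pi$ on a random input. Let $P_a$ be its distribution on an input planted at index $a$.

The inputs that lead to a given transcript form a product set over the players. Thus, for a random input conditioned on $\pi$, the players' inputs are independent. Let $h_p^{\pi,a}$ be the conditional density of $x^{p,a}$. Given the $g$ words with index $a$, all other words are uniform under both input distributions. Bayes' rule yields
$$P_a(\pi)=P_0(\pi)\cdot\mathbb E\prod_ph_p^{\pi,a}(x^p),\tag{4}$$
where $(x^p)$ is a planted input with $w=1$.

The $gw$ words of a random input are independent. Their mutual informations with $\pi$ therefore sum to at most the entropy of $\pi$. For uniform $a$ and $\pi\sim P_0$, this gives
$$\mathbb E_{a,\pi}\sum_pD(h_p^{\pi,a})\le r^{1-3/t}.$$

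Replace $h_p^{\pi,a}$ by 0 wherever it exceeds $e^c$, with $c$ as in Lemma 5.5. Let $\theta_p^{\pi,a}$ be the resulting loss in its mean. Since $y\ln y\ge-1$ for $y\ge0$, we have $D(h_p^{\pi,a})\ge c\,\theta_p^{\pi,a}-1$. Hence
$$\mathbb E_{a,\pi}\sum_p\theta_p^{\pi,a}\le\frac{r^{1-3/t}+g}{c}=o(1).$$

The replacement can only decrease the expectation in (4). Applying Lemma 5.5 to the truncated functions gives
$$P_a(\pi)\ge P_0(\pi)\Big(1-\sum_p\theta_p^{\pi,a}-O(r^{-1/4})\Big).$$
The total variation distance between $P_0$ and $\mathbb E_aP_a$ is thus at most
$$\mathbb E_a\sum_\pi\big(P_0(\pi)-P_a(\pi)\big)^+=o(1).\qquad∎$$

We can now prove the main result.

**Theorem 5.7.** *For every $\varepsilon\in(0,1/3)$ there is a $\kappa>0$ such that the following holds for all large $n$. Consider metric instances with $n$ facilities, $n$ clients, connection costs in $\{1,3\}$ and opening costs in $\{1,\dots,n\}$. A blackboard algorithm that finds an $(\alpha^*-\varepsilon)$-approximation with probability at least $\varepsilon$ on each such instance must write more than $n^{1+\kappa}$ bits.*

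*Proof.* Use the instance of Section 4 with $\delta=1/\lceil10/\varepsilon\rceil$, and put $\kappa=1/(3c_0)$.

If all inputs are planted, open the sets of Lemma 5.3(a). They are disjoint, so there are at most $\sqrt n$ of them and their measures sum to at most 1. For large $n$,
$$OPT\le\lambda n+(1+4\delta)n+3\sqrt n\le(\alpha^*+5\delta)\,n .$$

If all inputs are random, then Lemma 5.3(b) holds with probability $1-o(1)$. In that case, opening sets of total measure $\beta$ leads to cost at least
$$(\lambda\beta+1+2e^{-\beta}-6\delta)\,n.$$
Since $\lambda=2e^{-\alpha^*}$, this expression is smallest at $\beta=\alpha^*$, where it equals
$$\tau:=\big((\alpha^*)^2-6\delta\big)\,n .$$
Our choice of $\delta$ ensures that $(\alpha^*-\varepsilon)(\alpha^*+5\delta)\,n<\tau$.

Suppose that an algorithm as in the theorem writes at most $n^{1+\kappa}$ bits. Afterwards, let each facility write whether it is open, and let each client write whether it has an open facility at distance 1. *Accept* if the opening costs, plus 1 for each such client and 3 for each other client, sum to less than $\tau$. This takes $2n$ more bits.

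Let $q_\ell$ be the acceptance probability when gadgets $1,\dots,\ell$ have planted inputs and the others have random inputs. We have shown that $q_0=o(1)$ and $q_L\ge\varepsilon$. We obtain a contradiction by proving $|q_\ell-q_{\ell-1}|=o(1)$ for each of the constantly many $\ell$.

Fix $\ell$. The $g$ players of gadget $\ell$ draw the inputs of all other gadgets with public coins, planted before $\ell$ and random after $\ell$. Player $p$ simulates

* the facilities of level $\ell$ whose word set lies in part $p$, and
* the clients whose $\ell$-th coordinate lies in part $p$.

Player 1 also simulates all remaining nodes, whose inputs do not depend on the words of gadget $\ell$.

Each player knows the complete input of every node that it simulates. For the facilities this is clear. A client of player $p$ lies in no level-$\ell$ set of another player, so its distance to those facilities is always 3. Its distances to the facilities of all other levels are public.

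The players can therefore run the algorithm and the acceptance test. By (2), for large $n$ they write at most
$$n^{1+\kappa}+2n\le\frac{nR}{2Lg}\le w_\ell\sqrt{r_\ell}$$
bits. Lemma 5.6 with $t=6$ gives $|q_\ell-q_{\ell-1}|=o(1)$. ∎

**Corollary 5.8.** *For every $\varepsilon\in(0,1/3)$ there is a $\kappa>0$ with the following property. Suppose that an algorithm achieves ratio $\alpha^*-\varepsilon$ on the instances of Theorem 5.7, either in expectation or with probability at least $\varepsilon$.*

*(a) If it is a broadcast algorithm with $B$-bit messages, then it needs $\Omega(n^\kappa/B)$ rounds in the worst case.*

*(b) If it may send different $O(\log n)$-bit messages on different edges, then it needs $\Omega(n^\kappa)$ rounds or $\Omega(n^{1+\kappa}/\log n)$ messages in the worst case.*

*Proof.* By Markov's inequality, expected ratio $\alpha^*-\varepsilon$ implies ratio $\alpha^*-\varepsilon/2$ with probability at least $\varepsilon/3$. So Theorem 5.7 applies with $\varepsilon/3$. In (a), one round writes $2nB$ bits. In (b), a round is simulated by letting each node write its messages and their recipients, followed by an end marker. This costs $O(n)$ bits per round and $O(\log n)$ bits per message. ∎

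## 6. BROADCAST ALGORITHM

We now show that every ratio above $\gamma$ can be reached quickly. The algorithm solves the LP, makes the solution sparse, and publishes the edges that the sparse solution uses. Let $\varepsilon\le1/2$, and put
$$U=\lceil\varepsilon^{-2}\ln(4Q)\rceil,\qquad\Delta_h=\frac1{2m}\Big(1+\frac1{2U}\Big)^h .$$
The *service* of client $j$ is $X_j=\sum_ix_{ij}$. In phase $k$, its price is $\alpha_j=e^{\varepsilon(k-X_j)}$ if $X_j<U$, and $\alpha_j=0$ otherwise. Facility $i$ is *active* if $\sum_j(\alpha_j-c_{ij})^+>f_i$. An edge $(i,j)$ is *active* if $i$ is active and $\alpha_j>c_{ij}$.

**Algorithm 1**

1. Set all $x_{ij}$ and $y_i$ to 0.
2. For each phase $k=1,\dots,\lceil(1+\varepsilon)U\rceil$, run steps $h=0,1,\dots$ until no facility is active. In step $h$:
   * Each facility broadcasts whether it is active.
   * Each client broadcasts its number of active edges.
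   * The variables of all active facilities and edges grow by $\Delta_h$, and the prices are updated.
3. Return $(x/U,\,y/U)$.

The clients' messages allow every facility to compute all prices.

**Lemma 6.1.** *Algorithm 1 returns a feasible fractional solution of cost at most $(1+O(\varepsilon))LP$ in $O(\varepsilon^{-4}\log^3N)$ rounds.*

*Proof.* Prices only fall during a phase. If client $j$ has $d\ge1$ active edges in step $h$, then these edges were active in all earlier steps of the phase. Hence
$$U>X_j\ge d\sum_{h'<h}\Delta_{h'}=2Ud\,(\Delta_h-\Delta_0),$$
which implies $d\Delta_h\le1$. So the service of a client grows by at most 1 per step. It also follows that a phase ends within $O(U\log(2m))$ steps, and the nodes can allot this many steps to each phase. This proves the time bound.

At the end of a phase the prices are feasible, and in particular at most $2Q$. A client with $X_j<U$ after the last phase would have price at least $e^{\varepsilon^2U}\ge4Q$. Thus all clients reach service $U$, and the output is feasible.

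Let $\xi_j\le1$ be the growth of $X_j$ in some step. By the definition of active facilities, the cost of $(x,y)$ grows by at most $\sum_j\alpha_j\xi_j$ in this step. Meanwhile the sum of the prices falls by at least $\varepsilon(1-\varepsilon)\sum_j\alpha_j\xi_j$.

Before the first phase, all prices equal 1 and sum to $n\le LP$. At the start of each phase, their sum grows by at most $(e^\varepsilon-1)LP$. The final cost of $(x,y)$ is therefore at most
$$\frac{1+\lceil(1+\varepsilon)U\rceil(e^\varepsilon-1)}{\varepsilon(1-\varepsilon)}\,LP=(1+O(\varepsilon))\,U\cdot LP.\qquad∎$$

**Theorem 6.2.** *For every fixed $\varepsilon>0$, there is a broadcast algorithm for metric instances with polynomially bounded positive integer costs that has expected ratio at most $\gamma+\varepsilon$. It uses $O(\log^3N)$ rounds and $O(\log N)$-bit messages.*

*Proof.* Let $(x,y)$ now denote the output of Algorithm 1. Let $\Lambda=\Theta(\varepsilon^{-3}\log(NQ/\varepsilon))$ be a sufficiently large integer. Facility $i$ draws an independent Poisson variable $Y_i$ with mean $(1+\varepsilon)\Lambda y_i$. It broadcasts $f_i$ and $y'_i=\min\{1,Y_i/\Lambda\}$.

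Each client selects its $\Lambda$ nearest facilities with $y'_i>0$, or all of them if there are fewer. It also selects its nearest facility overall. It broadcasts their identifiers, opening costs and distances in $O(\Lambda)$ rounds.

All facilities now know the graph of selected edges. They compute the same optimal integral solution for its shortest-path distances, component by component, and announce which of them open. Each client connects to its nearest open facility. By the triangle inequality, the true distances are no larger than the shortest-path distances. The cost is thus at most $\gamma$ times the cost of any fractional solution on the selected edges.

Consider the at most $mn$ sets of facilities that form a ball around a client. By the Chernoff bound, with probability at least $1-\varepsilon/(NQ)$, every such ball $H$ with $y(H)\ge\varepsilon$ satisfies $y'(H)\ge\min\{1,y(H)\}$. Assume this event.

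For $0<z\le1$, let $d_j(z)$ be the least radius within which client $j$ sees $y$-mass $z$. Its nearest unit of $y'$-mass lies on selected edges, and costs at most
$$\int_0^1d_j(\max\{z,\varepsilon\})\,dz\le\frac1{1-\varepsilon}\int_0^1d_j(z)\,dz\le\frac1{1-\varepsilon}\sum_ic_{ij}x_{ij}.$$

The unconditional expectation of $\sum_if_iy_i'$ is at most $(1+\varepsilon)\sum_if_iy_i$. If the event fails, the output is still feasible and costs at most $NQ$. The expected cost is therefore at most $\gamma(1+O(\varepsilon))LP+\varepsilon$. Since $LP\ge1$, rescaling $\varepsilon$ completes the proof. ∎

## 7. SMALLER RATIOS

Every instance can be solved exactly in $O(n)$ broadcast rounds, by letting each facility publish its costs. A single gadget shows that, in terms of $n$, little can be saved even if a constant error is allowed.

**Theorem 7.1.** *For every $\varepsilon\in(0,1/6)$ there are infinitely many $n$, with corresponding values $n\le m\le n^{O(1)}$, for which the following holds. A blackboard algorithm that finds a $(20/17-\varepsilon)$-approximation with probability at least $\varepsilon$ on every metric instance of this size must write more than $mn^{1-\varepsilon}$ bits. In particular, a broadcast algorithm needs $\Omega(n^{1-\varepsilon}/B)$ rounds.*

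*Proof.* Take one gadget with $t=\lceil4/\varepsilon\rceil$, $\delta=3/4$, $\eta=\varepsilon/10$ and $w=T$. The clients are the points of its ground set, so $n=O(r\log r)$. Every word set $A$ is a facility of opening cost $|A|/2$. Every tile $K$ is a facility of opening cost $7|K|/8$. Thus $m=(g+1)T$. Connection costs are 1 and 3 as before, and multiplying all costs by 8 makes them integers.

For a planted input, Lemma 5.1 gives
$$\frac{OPT}n\le1+\frac38+\frac7{32}+\frac\eta2=\frac{51}{32}+\frac\eta2 .$$

For a random input, assume the property of Lemma 5.2. Consider a solution that opens $s_p$ word sets in part $p$, and tiles of total measure $\beta$. If $\beta\ge1$, it costs at least $15n/8$. Otherwise it leaves uncovered a measure of at least
$$v-\eta-(v+\eta)\beta\ge(1-\beta)v-2\eta.$$
Its cost divided by $n$ is then at least
$$1+\frac78\beta+\frac{1-\beta}g\sum_p\Big(\frac38s_p+2\cdot4^{-s_p}\Big)-4\eta\ \ge\ \frac{15}8-4\eta ,$$
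because $\frac38k+2\cdot4^{-k}\ge\frac78$ for every integer $k\ge0$.

We have $(\frac{20}{17}-\varepsilon)(\frac{51}{32}+\frac\eta2)<\frac{15}8-4\eta$. The acceptance test of Theorem 5.7, with this new threshold, therefore distinguishes the two distributions with advantage $\varepsilon-o(1)$. Player $p$ simulates the word sets and clients of part $p$, and player 1 also simulates the tiles. For large $r$,
$$mn^{1-\varepsilon}+m+n\le w\,r^{1-3/t},$$
so an algorithm that writes at most $mn^{1-\varepsilon}$ bits contradicts Lemma 5.6. ∎

## 8. DATA STREAMS

In *budgeted maximum coverage*, sets have costs, and we want to cover as many elements as possible within a budget. With unit costs and unlimited computation, one pass over a stream of $m$ sets and $\tilde O(m)$ space suffice for any fixed ratio $1-\varepsilon$ [18]. Our construction shows that general costs change the problem.

**Theorem 8.1.** *For every $\varepsilon\in(0,1/3)$ there is a $\kappa>0$ such that the following holds for all large $n$. Suppose that a $k$-pass algorithm with $S$ bits of memory reads $n$ sets over $n$ elements, one set at a time, and then outputs a $(1-1/e+\varepsilon)$-approximate solution to budgeted maximum coverage with probability at least $\varepsilon$. Then $kS>n^{1+\kappa}$.*

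*Proof.* Use the sets and clients of Theorem 5.7. The cost of a set is its size, and the budget is the number $n'$ of clients placed on $\Omega$. By Lemma 5.3, planted inputs allow coverage at least $(1-2\delta)n'$. With probability $1-o(1)$, random inputs allow at most $(1-1/e+3\delta)n'$. As $\delta\le\varepsilon/10$, the coverage of a successful output separates the two cases.

Order the stream by level, and within each level by part. For any $\ell$, the players of gadget $\ell$ can simulate a pass by writing the memory state $g$ times. At the end, they write the chosen sets and the covered clients with $2n$ more bits. If $kS\le n^{1+\kappa}$, the total is at most $gn^{1+\kappa}+2n\le nR/(2Lg)$. The level-by-level argument of Theorem 5.7 now gives a contradiction. ∎

## 9. CONCLUSIONS

The constant $\alpha^*$ limits metric facility location even when computation is free and only communication is counted. Broadcast algorithms need polynomially many rounds for every fixed ratio below it. Given the rounding result of [14], polylogarithmically many rounds suffice for every fixed ratio above it.

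Two questions remain. First, our exponent $\kappa$ is very small near $\alpha^*$, whereas the exponent of $n$ is arbitrarily close to 1 below $20/17$. We do not know its true dependence on the ratio. Second, for algorithms that send different messages on different edges, Corollary 5.8 shows only that a fast algorithm needs a superlinear number of messages. Whether the full bandwidth of the network can be used to beat $\alpha^*$ in a few rounds is open.
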